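# A Dichotomy for the m Best Solutions of Boolean Weighted CSPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the m best solutions of a Boolean weighted CSP can be found in time polynomial in m and the instance size. The cost functions come from a fixed finite language, carry arbitrary nonnegative rational weights, and may be applied to any tuple of variables, repetitions included. For every such language, either the Best-First algorithm m-A\* solves the task in polynomial time, or finding the three best solutions is NP-hard. When all costs are finite, a single heuristic, the basic linear relaxation, suffices for every tractable language. The tractable side includes languages for which the subproblems of Lawler's scheme are NP-hard.

The main tool is a counting theorem for sums of cut costs and penalties on sets of bounded size. With n variables, if the m-th best cost is positive and finite, only polynomially many solutions (in n and m) lie within a constant factor of it. Under the Exponential Time Hypothesis, the exponent of m must depend on the language, and the dichotomy fails if repetitions are forbidden.

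## 1 Introduction

The standard route from one optimal solution to the m best is the scheme of Lawler (1972), which repeatedly fixes some variables and optimizes over the rest. Dechter, Flerova and Marinescu (2012) argued that for graphical models heuristic search is the better approach. They proved that their algorithm m-A\* is optimally efficient among algorithms that use the same search graph and heuristic. That guarantee does not say when the search is short, or whether an algorithm of another kind could succeed where m-A\* fails.

We answer both questions, up to polynomial factors, for Boolean weighted CSPs over a fixed finite language, in the usual setting where a variable may repeat within a scope. The contributions are as follows.

1. We prove (in Section 3) that m-A\* with the linear programming heuristic takes polynomial time on *subtractive* models, for bounded arity and a fixed subtractivity constant. The proof rests on a bound on the number of solutions within a constant factor of the m-th best.
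2. We obtain (in Section 4) a complete classification: each finite Boolean language is solved in polynomial time by m-A\*, or is NP-hard for m = 3. The algorithm also extends to subtractive models over any fixed finite domain.
3. We show (in Section 5), under the Exponential Time Hypothesis (ETH), that some tractable languages admit no polynomial-delay algorithm, and that the dichotomy needs repeated variables.

Two earlier results are closest to ours.

- Fulla, Uppman and Živný (2018) classified the task of finding one best *non-constant* Boolean assignment. They discovered the class we call subtractive (their name is EDS), and our hardness claim follows directly from theirs. Their algorithm lists the solutions within a factor β of the best non-constant one in time $n^{O(\beta)}$. It does not reach the m-th best solution, for which β is unbounded even when m is a constant. The algorithmic half of our dichotomy closes this gap.
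- Karger and Stein (1996) bound the number of cuts within a factor β of the *minimum* cut by $O(n^{2\beta})$. Our counting theorem gives $(n+m)^{O(\beta)}$ for the cuts within a factor β of the m-th smallest, provided its weight is positive.

## 2 Background

A Boolean *cost function* is a map $\gamma:\{0,1\}^r\to\mathbb Q\cup\{\infty\}$ with at least one finite value. A *language* Γ is a finite set of cost functions. It is *finite-valued* if ∞ never occurs.

An instance I over Γ has variables $V=\{1,\dots,n\}$ and objective $F=\sum_j F_j$. Each factor $F_j$ is a function from Γ, multiplied by a rational weight $w\ge0$ and applied to a tuple of variables, not necessarily distinct. An infinite entry stays infinite even when $w=0$.

We identify an assignment with the set $X\subseteq V$ of variables that take value 1. A *solution* is an assignment of finite cost. The *m-best task* is to output m cheapest solutions in order of cost, or all solutions if there are fewer. We write $C^*_m$ for the m-th best cost, with $C^*_m=\infty$ if there are fewer than m solutions. *Polynomial* means polynomial in m and the size |I| of the instance.

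A tuple $\langle g_1,\dots,g_k\rangle$ of k-ary Boolean operations, applied coordinatewise, is a *multimorphism* of Γ if

$$\sum_i\gamma(g_i(x_1,\dots,x_k))\le\sum_i\gamma(x_i)$$

for all γ ∈ Γ and all tuples $x_1,\dots,x_k$. Let Mj and Mn denote ternary majority and minority. We call Γ *self-reducible* if it has one of the multimorphisms

⟨min,min⟩, ⟨max,max⟩, ⟨min,max⟩, ⟨Mn,Mn,Mn⟩, ⟨Mj,Mj,Mj⟩, ⟨Mj,Mj,Mn⟩.

The third of these is submodularity.

**Fact 1** (Cohen et al. 2006, Theorem 7.1, applied to Γ with both constants). *Minimizing F subject to a given partial assignment takes polynomial time if Γ is self-reducible, and is NP-hard otherwise.*

So, unless P = NP, these are exactly the languages for which Lawler's subroutine is efficient.

For α ≥ 1, a set function γ is *α-subtractive* if $\gamma\ge0$, $\gamma(\emptyset)=0$, and

$$\gamma(S\setminus T)\le\alpha\,(\gamma(S)+\gamma(T))\qquad\text{for all }S,T.$$

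Weighting and identifying arguments preserve this property. A language is *subtractive* if, for some α, each of its functions is α-subtractive up to an additive constant. We allow the labels 0 and 1 to be exchanged throughout the language first.

For example, any function that vanishes at ∅ and is positive and finite elsewhere is α-subtractive for some α. Its other entries are arbitrary, so fixing one variable to 1 can expose an NP-hard problem.

**Fact 2** (Fulla, Uppman and Živný 2018, Theorems 19 and 21 of the arXiv version). *If Γ is neither self-reducible nor subtractive, then finding a cheapest solution other than ∅ and V is NP-hard. The same holds if Γ is finite-valued and neither submodular nor subtractive.*

NP-hardness refers to polynomial-time Turing reductions. Under ETH there is ε > 0 such that 3-SAT cannot be solved in time $2^{\varepsilon\ell}$ times a polynomial, where ℓ may count either variables or clauses (Impagliazzo, Paturi and Zane 2001).

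## 3 Best-First Search for Subtractive Models

In Sections 3.2, 3.3 and 3.5, every factor is α-subtractive and involves at most r variables. We use the constants

$$q=r^2+2^r,\qquad Q=(2\alpha)^{2r},\qquad K=r\,2^{r+2}.$$

### 3.1 Algorithm m-A\* with the LP Heuristic

The search space is the binary tree whose nodes at depth i assign the variables $1,\dots,i$. For a node ν, let LP(ν) be the minimum of

$$\sum_j \mathbb E_{T\sim\mu_j}F_j(T).$$

The minimum ranges over vectors $y\in[0,1]^V$ that agree with ν, and distributions $\mu_j$ on the finite-cost tuples of $F_j$ such that $\Pr_{\mu_j}[v\in T]=y_v$ for each v in the scope. If there are none, LP(ν) = ∞.

This is the basic linear relaxation, which underlies optimal soft arc consistency (Cooper et al. 2010). It is computable in polynomial time, never decreases along an arc, and equals F at the leaves.

**Algorithm 1: m-A\*** (Dechter, Flerova and Marinescu 2012), with evaluation function f

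1. Put the root in OPEN. Here and below, discard any node with f = ∞.
2. Stop if OPEN is empty or m solutions have been output.
3. Select and remove a node of least f, preferring deeper nodes in a tie.
4. Output it if it is a leaf. Otherwise add its children to OPEN. Return to step 2.

We use either f = LP or the *exact* evaluation, which is the least cost of a completion. Every solution not yet output has a prefix in OPEN whose evaluation is at most its cost. Hence solutions appear in order of cost, and every selected node satisfies $f\le C_m^*$.

**Proposition 1.** *If every selected node ν has a completion of cost f(ν), then at most (n+1)m nodes are selected.*

*Proof.* A selected non-leaf then has a child with the same evaluation. That child is deeper than every earlier node in OPEN with this evaluation, so a child is selected next. A leaf is therefore output at least once in every n+1 selections. ∎

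### 3.2 Approximating the Costs by Cuts and Clauses

A set *separates* u and v if it contains exactly one of them. A *cut-clause function of rank r* has the form $\varphi=\delta+\kappa$, where

$$\delta(X)=\sum_{\{u,v\}\text{ separated by }X}w_{uv},\qquad \kappa(X)=\sum_{S\subseteq X,\ 1\le|S|\le r}c_S,$$

and all weights lie in [0,∞]. We call the sets S *clauses*. Note that $\delta(X\cup Y)\le\delta(X)+\delta(Y)$.

Fulla, Uppman and Živný approximate subtractive functions by a cut function plus a superadditive function. We need the following version of their idea.

**Lemma 1.** *Each factor $F_j$ has a cut-clause function $\varphi_j$ of rank r on its scope with $\varphi_j/q\le F_j\le Q\varphi_j$.*

*Proof.* Write $\gamma=F_j$. Let $w_{uv}$ be the least cost under γ of a set separating u and v, and let $c_S$ be the least cost of a set containing S. Each of the at most q terms of $\varphi_j(T)$ is at most γ(T). This gives the first inequality.

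For the second, assume $T\ne\emptyset$ and $M=\varphi_j(T)<\infty$. There is a set $Y\supseteq T$ of cost at most M. For each $u\in T$ and $v\in Y\setminus T$, there is a set $P_{uv}$ of cost at most M that separates them.

Fix $v\in Y\setminus T$. Starting from Y, go through all $u\in T$. Intersect the current set with $P_{uv}$ if $v\in P_{uv}$, and subtract $P_{uv}$ otherwise. The resulting set $Y_v$ contains v and misses T.

An intersection takes two subtractions, since $Z\cap P=Z\setminus(Z\setminus P)$. Each subtraction multiplies the bound on the costs by at most 2α. So $\gamma(Y_v)\le(2\alpha)^{2|T|}M$.

Subtracting all the sets $Y_v$ from Y yields T in at most $r-|T|$ further steps. Hence $\gamma(T)\le QM$. ∎

Put $\varphi=\sum_j\varphi_j$. This is a cut-clause function of rank r on V, and $F\le Q\varphi$.

### 3.3 The Accuracy of the Heuristic

The next lemma uses threshold rounding, as for the implicative hitting set constraints of Khanna et al. (2001).

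**Lemma 2.** *If LP(ν) is finite, then ν has a completion X with $\varphi(X)\le rq\cdot\mathrm{LP}(\nu)$.*

*Proof.* Take optimal y and $\mu_j$. Draw θ uniformly from $(1-1/r,\,1)$ and let $X=\{v:y_v>\theta\}$. This set is a completion of ν.

For u and v in the scope of $F_j$,

$$\Pr[X\text{ separates }u,v]\le r|y_u-y_v|\le r\Pr_{\mu_j}[T\text{ separates }u,v].$$

For a clause S in that scope, let $z=\min_{v\in S}y_v$. Then

$$\Pr[S\subseteq X]=\max\{0,\,1-r(1-z)\}\le\max\Big\{0,\,1-\sum_{v\in S}(1-y_v)\Big\}\le\Pr_{\mu_j}[S\subseteq T].$$

A term of infinite weight has probability zero under $\mu_j$, by Lemma 1, and therefore also under θ. It follows that

$$\mathbb E\,\varphi_j(X)\le r\,\mathbb E_{\mu_j}\varphi_j(T)\le rq\,\mathbb E_{\mu_j}F_j(T).$$

Sum over j and choose an outcome no worse than the mean. ∎

### 3.4 The Number of Solutions Near the m-th Best

In general, a heuristic with constant relative error can leave an exponential search space, because exponentially many solutions may lie just above $C_m^*$. For cut-clause functions this cannot happen.

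**Theorem 1 (polynomial growth).** *Let φ be a cut-clause function of rank r on n variables. For all $0<\lambda<\infty$ and $\beta\ge1$,*

$$\big|\{X:\varphi(X)\le\beta\lambda\}\big|\ \le\ \Big(n+\big|\{X:\varphi(X)<\lambda\}\big|\Big)^{7K\beta}.$$

An expensive set need not be a combination of cheap sets. We therefore count different objects, which are equally numerous and do split into cheap parts.

Call $A\subseteq V$ *free* for a family $\mathcal F\subseteq2^V$ if there is a map $\sigma:2^A\to\mathcal F$ such that

- $\sigma(B)\cap A=B$ for all $B\subseteq A$, and
- whether $v\in\sigma(B)$ depends only on $B\cap\{1,\dots,v\}$.

In words, the variables are assigned in order, an opponent chooses the values in A, and we can always finish inside $\mathcal F$. Free sets are the order-shattered sets of Anstee, Rónyai and Sali (2002); see also the lex game of Felszeghy, Ráth and Rónyai (2006). The next lemma is known from that work.

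**Lemma 3.** *A family $\mathcal F$ has exactly $|\mathcal F|$ free sets.*

*Proof.* Use induction on n; the case n = 0 is immediate. Let $\mathcal F_0$ and $\mathcal F_1$ be the families on $\{2,\dots,n\}$ obtained by fixing variable 1 to 0 and to 1, and let $A\subseteq\{2,\dots,n\}$.

The set A is free for $\mathcal F$ iff it is free for at least one of $\mathcal F_0,\mathcal F_1$. The set $A\cup\{1\}$ is free for $\mathcal F$ iff A is free for both. The total is therefore $|\mathcal F_0|+|\mathcal F_1|=|\mathcal F|$. ∎

We next isolate the elements of a free set by growing balls of random radius, a device from the rounding of cut relaxations (Garg, Vazirani and Yannakakis 1996). The key point here is that each center is the *first* variable of its ball.

**Lemma 4.** *Let A be free for $\{X:\varphi(X)\le\Lambda\}$, where Λ is finite. There are pairwise disjoint sets $Y_a$, for $a\in A$, such that $a=\min Y_a$ and*

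$$\sum_{a\in A}\delta(Y_a)+\kappa\Big(\bigcup_{a\in A}Y_a\Big)\le K\Lambda.$$

*Proof.* Let $X=\sigma(B)$ for a uniformly random $B\subseteq A$. Define the pseudometric

$$d(u,v)=\Pr[X\text{ separates }u,v].$$

If $a\in A$ and $v<a$, the event $a\in X$ is a fair coin independent of the event $v\in X$. Hence

$$d(a,v)=\tfrac12\qquad\text{for all }a\in A,\ v<a.\tag{1}$$

Let $\rho_0=2/K$, which is at most 1/4. Draw ρ uniformly from $(0,\rho_0)$ and put $Y_a=\{v:d(a,v)\le\rho\}$. By (1), $a=\min Y_a$. Also by (1), distinct elements of A are at distance 1/2. So each variable is at distance less than $\rho_0$ from at most one of them, and the balls are disjoint.

*Cuts.* Fix a pair u, v. At most two centers a have a ball that can separate this pair. For each of them, the probability of separation is at most

$$|d(a,u)-d(a,v)|/\rho_0\le d(u,v)/\rho_0.$$

A pair of infinite weight has distance zero and is never separated. Thus the expectation over ρ of $\sum_a\delta(Y_a)$ is at most $(2/\rho_0)\,\mathbb E\,\delta(X)$. Fix ρ with $\sum_a\delta(Y_a)\le K\,\mathbb E\,\delta(X)$.

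*Clauses.* Let S be a clause contained in $U=\bigcup_aY_a$. It meets at most r balls, and all their centers lie in X with probability at least $2^{-r}$. Each variable of S is separated from its center with probability at most $\rho_0$. Hence

$$\Pr[S\subseteq X]\ge2^{-r}-r\rho_0=2^{-r-1}\ge1/K.$$

So $\kappa(U)\le K\,\mathbb E\,\kappa(X)$.

The two bounds add up to $K\,\mathbb E\,\varphi(X)\le K\Lambda$. ∎

*Proof of Theorem 1.* Let $\mathcal H=\{X:\varphi(X)\le\beta\lambda\}$, $\mathcal L=\{X:\varphi(X)<\lambda\}$ and $b=K\beta$. Take a set A that is free for $\mathcal H$, and the sets $Y_a$ from Lemma 4. We partition A into at most 7b parts, each of which is a singleton or is free for $\mathcal L$.

Call a clause *mixed* if it lies in $\bigcup_aY_a$ and meets at least two of the sets $Y_a$. Lemma 4 says that

$$\sum_{a\in A}\varphi(Y_a)+\sum_{S\text{ mixed}}c_S\le b\lambda.\tag{2}$$

Color the elements of A independently and uniformly with $p=\lceil2b\rceil$ colors. The centers of the balls met by a mixed clause all receive the same color with probability at most 1/p. Fix a coloring in which these monochromatic mixed clauses have total weight at most λ/2.

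Define the *load* of $G\subseteq A$ as $\sum_{a\in G}\varphi(Y_a)$. Make each element of load at least λ/4 a singleton part. Group the other elements greedily within each color, closing a part as soon as its load reaches λ/4. Each greedy part has load less than λ/2.

Apart from at most one part per color, all parts have load at least λ/4. By (2), there are at most $4b+p\le7b$ parts.

Let G be a greedy part, and define $\sigma'(B)=\bigcup_{a\in B}Y_a$ for $B\subseteq G$. Every clause inside $\sigma'(B)$ either lies in a single $Y_a$ or is mixed and monochromatic. Since δ is subadditive,

$$\varphi(\sigma'(B))\le\sum_{a\in B}\varphi(Y_a)+\lambda/2<\lambda.$$

Disjointness gives $\sigma'(B)\cap G=B$. A variable $v\in Y_a$ belongs to $\sigma'(B)$ iff $a\in B$, and $a\le v$. Variables outside the balls never belong to it. So G is free for $\mathcal L$.

The empty set is also free for $\mathcal L$, because $\varphi(\emptyset)=0$. Thus every free set of $\mathcal H$ is a union of $\lfloor7b\rfloor$ sets, each chosen from the n singletons and the free sets of $\mathcal L$. Apply Lemma 3 to both families. ∎

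For graph cuts we may take r = 1, which gives the exponent 56β. We have not tried to optimize it.

### 3.5 m-A\* Takes Polynomial Time

**Theorem 2 (polynomial search).** *Suppose every factor is α-subtractive and involves at most r Boolean variables. Then, for any variable ordering, m-A\* with f = LP selects at most $(n+1)(n+m)^{c}$ nodes, where $c=7KrqQ$ depends only on α and r.*

*Proof.* Let $C=C^*_m$. Every selected node has a finite evaluation that is at most C.

Suppose $0<C<\infty$, and put $\lambda=C/Q$ and $\beta=rqQ$. A set with $\varphi<\lambda$ has $F<C$, so there are fewer than m such sets. By Lemma 2, every node with $\mathrm{LP}\le C$ is a prefix of a set with $\varphi\le rqC=\beta\lambda$. By Theorem 1 there are at most $(n+m)^c$ such sets, and each has n+1 prefixes.

Suppose $C=\infty$. By Lemma 2 and $F\le Q\varphi$, every node with finite evaluation is a prefix of a solution. There are fewer than m solutions.

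Suppose $C=0$. By Lemma 2 and $F\le Q\varphi$, every selected node has a completion of cost zero. Proposition 1 applies. ∎

The algorithm never constructs φ and need not know α. It uses m only to stop, so the i-th solution appears within time polynomial in |I| and i.

## 4 Application to Weighted CSPs

### 4.1 The Dichotomy

**Theorem 3 (dichotomy).** *Let Γ be a finite Boolean language, with weights and repeated variables allowed as in Section 2.*

1. *If Γ is self-reducible or subtractive, m-A\* with a polynomial-time evaluation function solves the m-best task in time polynomial in |I| and m.*
2. *Otherwise the task is NP-hard for m = 3.*

*Proof.* If Γ is self-reducible, the exact evaluation is computable in polynomial time by Fact 1, and Proposition 1 applies.

If Γ is subtractive, apply Theorem 2. Adding constants to the factors shifts all evaluations equally, and exchanging the labels only mirrors the search tree.

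In the remaining case, only two assignments are constant. The three best solutions therefore include a cheapest non-constant solution whenever one exists. Fact 2 gives NP-hardness. ∎

For finite costs we obtain an optimality statement that compares m-A\* with all algorithms.

**Corollary 1.** *Assume P ≠ NP, and let Γ be a finite, finite-valued Boolean language. If any algorithm solves the m-best task over Γ in polynomial time, then so does m-A\* with f = LP.*

*Proof.* By Fact 2 and the argument above, Γ is subtractive or submodular. Theorem 2 covers the first case.

In the second, round y at a uniform threshold in (0,1). The expected cost of a submodular factor is then its Lovász extension at y, which is the least expected cost of any distribution with these marginals (Lovász 1983). So LP is the exact evaluation, and Proposition 1 applies. ∎

### 4.2 Search in Polynomial Memory

Iterative deepening (Korf 1985) removes the need to store OPEN.

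**Corollary 2.** *In case 1 of Theorem 3, the m-best task can be solved in polynomial time with working memory polynomial in |I| and log m.*

*Proof.* Run depth-first passes with a threshold t, initially the evaluation of the root. A pass enters the nodes with $f\le t$ and outputs the leaves of cost exactly t. The next threshold is the least finite evaluation above t seen during the pass. Stop at the m-th output, or when there is no next threshold. No threshold exceeds $C_m^*$.

In the subtractive case with $C_m^*>0$, every node entered is among those counted in the proof of Theorem 2, and each pass enters a new one.

In the other cases, every node entered leads to a leaf of cost at most t. Each pass then reaches at most m leaves and outputs at least one. ∎

### 4.3 Larger Domains

Let D be a finite domain with a default value 0. Define $x\setminus y$ coordinatewise as $x_i$ if $x_i\ne y_i$, and 0 otherwise. A function $\gamma\ge0$ on tuples over D is α-subtractive if $\gamma(0,\dots,0)=0$ and $\gamma(x\setminus y)\le\alpha(\gamma(x)+\gamma(y))$ for all x and y.

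**Corollary 3.** *For fixed D, α and r, the m-best task for α-subtractive factors of arity at most r takes polynomial time.*

*Proof.* Add an identically zero unary factor on each variable. Encode an assignment x by the set of pairs $(v,x_v)$ with $x_v\ne0$. Extend each factor by giving cost ∞ to any set that contains two pairs for the same variable.

This encoding is a cost-preserving bijection on solutions, and it turns $x\setminus y$ into set difference. The encoded factors are α-subtractive, with arity at most $r(|D|-1)$. Apply Theorem 2. ∎

The corollary covers every finite collection of pairwise functions that vanish on equal labels and are positive and finite on unequal labels. Neither symmetry nor a triangle inequality is needed.

## 5 Limits of the Results

### 5.1 The Dependence on m

For self-reducible languages, Proposition 1 gives a number of expansions linear in m. For subtractive languages no fixed power of m suffices.

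**Theorem 4.** *Assume ETH. For every c there is a finite, finite-valued, subtractive Boolean language of arity 4 whose m-best task cannot be solved in time $|I|^{O(1)}m^c$.*

*Proof.* Fix an integer $M\ge2$. For each sign pattern of a 3-clause on x, y, z, define $\gamma(s,x,y,z)$ as follows:

- 0 on the zero tuple;
- M on every other tuple with s = 0;
- 1 if s = 1 and the clause is satisfied;
- 2 if s = 1 and the clause is falsified.

These eight functions are M-subtractive.

Given a 3-CNF formula with ℓ clauses, create one factor of weight 1 per clause, all sharing a new variable s. A solution with s = 1 has cost at most ℓ iff it satisfies the formula.

A solution with s = 0 and cost at most ℓ sets at most 3ℓ/M of the at most 3ℓ variables to 1. The number of these solutions is at most

$$N=\sum_{i\le3\ell/M}\binom{3\ell}{i}\le2^{3\ell H(1/M)},$$

where H is binary entropy. The N+1 best solutions therefore contain a satisfying assignment with s = 1 whenever the formula is satisfiable. Choosing M with $3cH(1/M)<\varepsilon$ contradicts ETH. ∎

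Taking c = 1 rules out polynomial delay for such a language.

These instances also separate the two approaches. If s is the first variable, the subproblem s = 1 in the first round of Lawler's scheme is the whole satisfiability problem. Algorithm m-A\* finds the m best solutions in time polynomial in |I| and m.

### 5.2 Scopes Without Repeated Variables

Our algorithms apply unchanged if the variables in each scope must be distinct. The dichotomy does not survive this restriction.

**Theorem 5.** *There is a Boolean language with two functions of arity 7 such that, when scopes consist of distinct variables, the m-best task can be solved in time $|I|^{O(1)}m^{O(\log m)}$. Under ETH it cannot be solved in time $(|I|+m)^{o(\log m)}$.*

Under ETH this task, with m in unary, is thus neither polynomial nor NP-hard.

*Proof.* Index the seven arguments by the nonzero vectors of $\mathbb F_2^3$. A *line* is a triple $\{u,v,u+v\}$. A set is *closed* if it meets no line in exactly two points.

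Both functions are ∞ on sets that are not closed. The function $\gamma_1$ is 1 on $\{e_1,e_2,e_1+e_2\}$, and $\gamma_2$ is 1 on the set of all seven points. Their other values are 0.

*Upper bound.* The solutions are the sets that are closed with respect to the lines of all scopes. Write cl(X) for the least closed superset of X, which is computable in polynomial time.

Call a set *independent* if no two of its elements share a scope. Independent sets have cost zero and can be listed with polynomial delay. If there are at least m of them, we are done. Assume there are fewer, so that $n<m$.

Let $u_1,\dots,u_k$ be an inclusion-minimal generating set of some solution. Put $H_i=\mathrm{cl}(\{u_j:j\ne i\})$ and $\tau(p)=\{i:p\notin H_i\}$. By minimality, $\tau(u_i)=\{i\}$.

If $\{p,p',p''\}$ is a line and $\tau(p)\cap\tau(p')=\emptyset$, then $\tau(p'')=\tau(p)\cup\tau(p')$, because each $H_i$ is closed.

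For $J\subseteq\{1,\dots,k\}$, start with $\{u_i:i\in J\}$. While two current points share a scope, replace them by the third point of their line in that scope. The τ-values of the current points always partition J. The process therefore ends with an independent set that determines J.

Hence $2^k<m$. All solutions are found by closing every set of at most $\log_2m$ variables, and they can then be sorted by cost.

*Lower bound.* Take a 3-CNF formula on $k^2$ variables, with $k\ge3$, and divide the variables into k blocks of size k. Our variables are the $n=2^{2k+2}-1$ nonzero vectors of $\mathbb F_2^k\times\mathbb F_2^k\times\mathbb F_2^2$.

Let a, b be a basis of the last factor. Let $p(i,y)=(e_i,y,0)$ stand for assigning y to block i, and let P be the set of these $k2^k$ points.

For linearly independent u, v, z, write $\gamma_t(u,v,z)$ for $\gamma_t$ placed on their span, with $e_1,e_2,e_3$ mapped to u, v, z. On a closed set X, $\gamma_1$ charges when $u,v\in X$ and $z\notin X$, and $\gamma_2$ charges when all three are in X. With $W=|P|+1$, include the factors

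1. $W\gamma_1(u,v,z)$ for all linearly independent u, v, z with $z\in\{a,b\}$;
2. $\gamma_1(a,b,p)$ for all $p\in P$;
3. $W\gamma_2(a,p(i,y),p(i,y'))$ for all i and $y\ne y'$;
4. $W\gamma_2$ on every three points of P, from distinct blocks, whose assignments falsify a clause.

Any two variables share a scope, so the solutions are the subspaces with the zero vector removed. The empty set and the n singletons cost zero.

Consider any other solution X of cost below W. By item 1 and closure, it contains a and b. By item 3, it contains at most one point of P per block. Its cost is therefore

$$|P|-|X\cap P|\ge|P|-k>0.$$

By item 4, equality yields a satisfying assignment.

Conversely, let $(y_1,\dots,y_k)$ satisfy the formula. The span of a, b and the points $p(i,y_i)$ meets P in exactly those k points, and its cost is $|P|-k$.

So the formula is satisfiable iff $C^*_{n+2}=|P|-k$. Both |I| and $m=n+2$ are $2^{O(k)}$. The excluded running time would therefore solve 3-SAT on $k^2$ variables in time $2^{o(k^2)}$. ∎

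## 6 Related Work

Earlier work bearing on these results falls into three groups.

The first gives m-best algorithms under structural restrictions or self-reducibility. Bounded treewidth is treated by Dechter, Flerova and Marinescu (2012) and by Eppstein and Kurz (2017). Vazirani and Yannakakis (1992) list graph cuts in order of weight with polynomial delay. Theorem 2 places no restriction on the graph and covers languages that are not self-reducible.

The second classifies languages. For hard Boolean constraints, Creignou and Hébrard (1997) treat enumeration, and Creignou, Olive and Schmidt (2011) treat enumeration by the weight of the assignment. For general cost functions, Fulla, Uppman and Živný (2018) enumerate the *optimal* non-constant solutions. Matl and Živný (2020) extend their class to larger domains, and their algorithm to fixed lower bounds on the number of variables taking each label. Capelli and Strozecki (2019) proved under ETH that incremental polynomial time forms a strict hierarchy. Theorem 4 uses their idea of padding with easy solutions.

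The third counts near-minimum cuts. Beyond Karger and Stein (1996), it includes Beideman, Chandrasekaran and Wang (2022) and the sharp bounds of Cong and Xu (2026). Gupta, Lee and Li (2019) applied extremal set theory to such counts. Fulla, Uppman and Živný allow an arbitrary superadditive term in addition to the cut, which is more general than our clauses of bounded size. These bounds are measured from an optimum, where their exponents are better than ours. Theorem 1 holds at every cost level, as the m-best task requires.

## 7 Conclusion

For finite Boolean weighted CSP languages, with repeated variables allowed, the boundary of the m-best task is already visible at m = 3. Unless finding three best solutions is NP-hard, m-A\* finds the m best in time polynomial in m and the instance size. For subtractive languages this holds even when the exact heuristic is NP-hard to compute, because the linear relaxation errs by a constant factor and such an error exposes only polynomially many extra solutions.

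Over larger domains we have proved a sufficient condition for tractability, but no classification. Within the Boolean case, we have not determined which subtractive languages admit polynomial delay.

## References

Anstee, R.; Rónyai, L.; and Sali, A. 2002. Shattering news. *Graphs and Combinatorics* 18.

Beideman, C.; Chandrasekaran, K.; and Wang, W. 2022. Approximate minimum cuts and their enumeration. arXiv:2211.16747.

Capelli, F., and Strozecki, Y. 2019. Incremental delay enumeration: Space and time. *Discrete Applied Mathematics* 268.

Cohen, D.; Cooper, M.; Jeavons, P.; and Krokhin, A. 2006. The complexity of soft constraint satisfaction. *Artificial Intelligence* 170.

Cong, Y., and Xu, C. 2026. Sharp bounds on the number of small cuts. arXiv:2609.10255.

Cooper, M.; de Givry, S.; Sanchez, M.; Schiex, T.; Zytnicki, M.; and Werner, T. 2010. Soft arc consistency revisited. *Artificial Intelligence* 174.

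Creignou, N., and Hébrard, J.-J. 1997. On generating all solutions of generalized satisfiability problems. *RAIRO Theoretical Informatics and Applications* 31.

Creignou, N.; Olive, F.; and Schmidt, J. 2011. Enumerating all solutions of a Boolean CSP by non-decreasing weight. In *SAT*.

Dechter, R.; Flerova, N.; and Marinescu, R. 2012. Search algorithms for m best solutions for graphical models. In *AAAI*.

Eppstein, D., and Kurz, D. 2017. K-best solutions of MSO problems on tree-decomposable graphs. In *IPEC*.

Felszeghy, B.; Ráth, B.; and Rónyai, L. 2006. The lex game and some applications. *Journal of Symbolic Computation* 41.

Fulla, P.; Uppman, H.; and Živný, S. 2018. The complexity of Boolean surjective general-valued CSPs. *ACM Transactions on Computation Theory* 11. arXiv:1702.04679.

Garg, N.; Vazirani, V.; and Yannakakis, M. 1996. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing* 25.

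Gupta, A.; Lee, E.; and Li, J. 2019. The number of minimum k-cuts: Improving the Karger-Stein bound. In *STOC*.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

Karger, D., and Stein, C. 1996. A new approach to the minimum cut problem. *Journal of the ACM* 43.

Khanna, S.; Sudan, M.; Trevisan, L.; and Williamson, D. 2001. The approximability of constraint satisfaction problems. *SIAM Journal on Computing* 30.

Korf, R. 1985. Depth-first iterative-deepening: An optimal admissible tree search. *Artificial Intelligence* 27.

Lawler, E. 1972. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science* 18.

Lovász, L. 1983. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*.

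Matl, G., and Živný, S. 2020. Using a min-cut generalisation to go beyond Boolean surjective VCSPs. *Algorithmica* 82. arXiv:1901.07107.

Vazirani, V., and Yannakakis, M. 1992. Suboptimal cuts: Their enumeration, weight and number. In *ICALP*.
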